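# LINEAR NOISE RANKING IS UNIVERSAL FOR CANDIDATE SELECTION IN DIFFUSION REWARD ALIGNMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Candidate selection steers a diffusion model by choosing one of $K$ Gaussian noises at each of $T$ steps, using an arbitrary criterion. Linear noise ranking (LNR) allows only one inner product per candidate. We prove that this restriction loses almost nothing over the whole trajectory. Every selection rule can be coupled with an LNR sampler that has the same pool size and stays within $O(\sqrt{\log(KT)})$ times the largest propagated noise scale of a single step. The bound holds in Euclidean norm, has no dimension dependence, assumes nothing about the reward, and is optimal up to an absolute constant. On schedules with $\sigma_t=O(T^{-1/2})$ the output error is $O(\sqrt{\log(KT)/T})$, whereas mean shift at matched strength can leave a constant gap. On fine schedules, doubling the pool also removes the exponential dependence on the Lipschitz constant of the model. We identify a deterministic direction that attains the optimal selection reward to the same accuracy. We then extend the result to top-$M$ aggregation, tree search, and online vector balancing.

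## 1 INTRODUCTION

A diffusion sampler can be steered by drawing several noises per step and keeping one. SVDD (Li et al., 2025) makes this choice with a neural score for every candidate. LNR (Anonymous, 2027) forms one direction and keeps the noise best aligned with it. Its analysis gives a cubic loss in a smooth proxy at one step, as the noise scale tends to zero with the state, dimension, and pool size fixed. That work leaves trajectory-level guarantees and aggregated outputs open. We ask the question behind both: what can a sampler produce by inspecting its candidates that it cannot produce by ranking them linearly?

We show that the difference is about the size of one coordinate of one noise draw. This does not follow by summing local errors. A nonlinear rule can differ from every linear rule at constant order in a single step, and even centered errors of that order add up to $\sqrt T$. Our main step is a transport inequality: a rule can alter the noise orthogonal to a direction only by giving up progress along that direction. An LNR sampler that aims at the selected trajectory uses this lost progress to cancel the orthogonal error.

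We first prove the tracking theorem and a matching lower bound. We then replace the tracked trajectory by a value function, which yields an explicit direction, and treat broader search methods. The results concern LNR with a suitable direction. They do not assert that the gradient of the posterior-mean proxy is such a direction, or that value functions are cheap to learn.

## 2 RELATED WORK

**Noise selection and guidance.** Inner-product selection appears in DDCM (Ohayon et al., 2025), and aggregation in Turbo-DDCM (Vaisman et al., 2026). Anonymous (2027) derives the law of the linear winner and its local gaps to exact scoring and to mean shift. Cao et al. (2026) expand the one-step gain of best-of-$K$ selection, with a remainder that depends on the dimension and on $K$. Zhu et al. (2026) recover the guidance drift to leading order from centered candidates and add a Metropolis correction over paths. These analyses assume a smooth score and study particular rules. Ours covers all rules and is nonasymptotic.

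**Online vector balancing.** Fiedler et al. (2026) identify the optimal online discrepancy of Gaussian vectors with a Brownian control problem under a drift constraint; see also Jo & Lee (2026). This is the closest trajectory-level comparison we know. Its coupling is asymptotic, takes the horizon proportional to the dimension, and uses the maximum norm. We compare arbitrary rules with linear rules in Euclidean norm, for every dimension and horizon.

**Proof techniques.** Aiming at a simulated guide is due to Krasovskii & Subbotin (1988), and Averboukh (2014) gives a stochastic version. Feedback from an infimal convolution of a value function follows Clarke et al. (1997). Our transport inequality rests on property $(\tau)$ of Maurey (1991). For aggregation, we measure selection by mutual information, as in Russo & Zou (2015), and use a hazard-rate argument related to Abernethy et al. (2015).

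## 3 METHOD

### 3.1 Preliminary: Diffusion samplers

We consider transitions in $\mathbb R^d$ of the form

$$x_{t-1}=\mu_t(x_t)+\sigma_t\xi_t,\qquad t=T,\dots,1,$$

where $\sigma_t>0$ and $\mu_t$ is $L_t$-Lipschitz with $L_t>0$. The base sampler draws $\xi_t$ from $\gamma=\mathcal N(0,I_d)$. Put

$$\Gamma_t=\prod_{s=1}^tL_s,\qquad \Gamma_0=1,\qquad \bar\sigma=\max_{1\le t\le T}\Gamma_{t-1}\sigma_t .$$

Thus $\bar\sigma$ bounds the effect on the output of a unit change in a single noise. If $L_t\le1+L/T$ and $\sigma_t\le S/\sqrt T$, then $\bar\sigma\le e^LS/\sqrt T$. All vector norms are Euclidean.

### 3.2 Preliminary: Selection rules and LNR

A *$K$-selection rule* draws fresh independent noises $\epsilon^{(1)},\dots,\epsilon^{(K)}\sim\gamma$ at each step and emits one of them. Its choice may depend on the candidates, the past, and private randomness. Hard and soft SVDD, with any score, are examples. Given the state history, the law $Q$ of the emitted noise satisfies

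$$\int f\,dQ\le\mathbb E\max_{k\le K}f(\epsilon^{(k)})\qquad\text{for all bounded Borel }f. \tag{1}$$

An *LNR sampler* fixes a unit vector $w$ before drawing its pool and emits the candidate maximizing $\langle w,\epsilon^{(k)}\rangle$. Let $\Pi=I_d-ww^\top$. Let $M_K$ be the maximum of $K$ independent standard normals, with mean $c_K$ and variance $\nu_K$. The linear winner has the law $\mathcal L_{K,w}$ of $M_Kw+\Pi\epsilon$, where $\epsilon\sim\gamma$ is independent of $M_K$ (Anonymous, 2027, Proposition 4.2).

### 3.3 Ranking toward a guide

Fix a $K$-selection rule. Algorithm 1 runs LNR with $K'\ge K$ candidates beside an auxiliary trajectory $y$, called the guide. Both start at $x_T=y_T$.

**Algorithm 1** LNR with a guide (one step).

**Require:** state $x_t$, guide history $y_T,\dots,y_t$, and the rule's noise law $Q_t$ at that history

1. $w_t\leftarrow$ the unit vector along $\mu_t(y_t)-\mu_t(x_t)$, or a fixed unit vector if this is zero
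2. draw $K'$ fresh Gaussian noises and let $\xi'$ maximize $\langle w_t,\cdot\rangle$
3. draw $\xi$ given $\xi'$ from the coupling of $Q_t$ and $\mathcal L_{K',w_t}$ in Proposition 4.1
4. **return** $x_{t-1}=\mu_t(x_t)+\sigma_t\xi'$ and $y_{t-1}=\mu_t(y_t)+\sigma_t\xi$

By construction, $x$ is an LNR trajectory. Given the joint past, $\xi$ has law $Q_t$, so $y$ has exactly the path law of the selection rule.

## 4 ANALYSIS OF LNR AND CANDIDATE SELECTION

For a failure probability $\eta\in(0,1/2]$, set

$$b=\sqrt{2\log(4K'T/\eta)},\qquad\lambda=b+2 .$$

We take $K'=K$ unless stated otherwise, and write $\mathbb E[Y;\mathcal G]=\mathbb E[Y\mathbf 1_{\mathcal G}]$.

### 4.1 The price of a nonlinear choice

**Proposition 4.1** (Transport to the linear winner). *Let $Q$ satisfy (1), let $K'\ge K$, and let $w$ be any unit vector. There is a coupling of $\xi\sim Q$ and $\xi'\sim\mathcal L_{K',w}$ such that $\Delta=\xi-\xi'$ satisfies*

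$$\mathbb E\Big[\exp\Big(\lambda\langle w,\Delta\rangle+\tfrac14\|\Pi\Delta\|^2\Big);\mathcal G\Big]\le\frac K{K'} . \tag{2}$$

*Here $\mathcal G=\{|\langle w,\xi\rangle|<b,\ |\langle w,\xi'\rangle|<b\}$, and $\Pr(\mathcal G^c)\le\eta/(2T)$.*

The proof is in Appendix B.1. The right side of (2) is at most one, so the lead of the linear winner along $w$ pays for the entire orthogonal discrepancy. No error term is left to accumulate.

### 4.2 Tracking a whole trajectory

**Theorem 4.2** (Universality of linear ranking). *For every dimension and every $K$-selection rule, Algorithm 1 satisfies the following.*

*(a) If $K'=K$, then with probability at least $1-\eta$,*

$$\max_{0\le t\le T}\Gamma_t\|x_t-y_t\|\le5\lambda\bar\sigma .$$

*In particular, $\|x_0-y_0\|\le5\lambda\bar\sigma$.*

*(b) If $K'\ge K$ and*

$$\frac{L_t\sigma_{t+1}}{\sigma_t}\le1+\frac{\log(K'/K)}{5\lambda^2}\qquad(1\le t<T), \tag{3}$$

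*then with probability at least $1-\eta$, we have $\|x_{t-1}-y_{t-1}\|\le5\lambda\sigma_t$ for all $1\le t\le T$.*

The proof is in Appendix B.2. On the schedules of Section 3.1, part (a) gives output error $O(\sqrt{\log(KT/\eta)/T})$. Since it compares the samples themselves, it controls held-out Lipschitz metrics as well as the optimized reward.

Part (b) contains no product of Lipschitz constants. Consider a geometric schedule with $\sigma_{t+1}^2=(1+h)\sigma_t^2$ and $L_t\le1+Lh$. This arises when the score has Lipschitz constant $L$ divided by the current noise variance. For $K'=2K$, condition (3) holds once $h\le c/((1+L)\lambda^2)$, with $c$ absolute. The output error is then at most $5\lambda\sigma_1$, where $\sigma_1$ is the *smallest* noise scale.

**Proposition 4.3** (Sharpness). *Let $\mu_t(x)=x$, $\sigma_t=1$, and $x_T=0$. For all $K\ge2$ and $T\ge1$, there are a dimension and a $K$-selection trajectory $y$ such that, uniformly over all LNR samplers $x$ with $K$ candidates and all couplings,*

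$$\Pr\Big(\max_t\|x_t-y_t\|\le\tfrac1{25}\sqrt{\log(KT)}\Big)\to0\qquad\text{as }KT\to\infty .$$

The proof is in Appendix B.3.

### 4.3 A direction without a guide

Algorithm 1 uses the rule that it tracks, so by itself it saves no computation. A value function can replace the guide. Let $r:\mathbb R^d\to[0,1]$ be a Borel reward. Let $V_t:\mathbb R^d\to[0,1]$ be Borel functions with

$$V_0=r,\qquad V_t\le U_t\circ\mu_t,\qquad U_t(m):=\mathbb E\max_{k\le K}V_{t-1}(m+\sigma_t\epsilon^{(k)}). \tag{4}$$

With equality, (4) is the Bellman recursion, and $V_T$ is the best expected reward over all $K$-selection rules. The value function of any Markov selection rule, such as SVDD, also satisfies (4). Each $U_t$ is smooth, being a Gaussian integral of a bounded function.

Define $s_t=\bar\sigma/\Gamma_{t-1}$, $R_t=5\lambda s_t$, and

$$\psi(\rho)=e^{\lambda(\rho-4\lambda)_+},\qquad p(\rho)=\frac{\psi(\rho)-1}{e^{\lambda^2}-1}.$$

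At the transition mean $m=\mu_t(x_t)$, choose

$$u_t\in\arg\max_u\big\{U_t(m+u)-p(\|u\|/s_t)\big\},\qquad w_t=u_t/\|u_t\|, \tag{5}$$

with $w_t$ arbitrary if $u_t=0$. Since $p(0)=0$ and $p(5\lambda)=1$, we have $\|u_t\|\le R_t$.

**Theorem 4.4** (A near-optimal direction). *Let $r^+(x)=\sup\{r(y):\|y-x\|<5\lambda\bar\sigma\}$. LNR with $K$ candidates and direction (5) satisfies*

$$\mathbb E\,r^+(x_0)\ge\mathbb E\,V_T(x_T)-\eta .$$

*Suppose that $\|\nabla^2U_t\|_{\rm op}\le\beta_t$. If LNR instead ranks along $g_t=\nabla U_t(\mu_t(x_t))$, the same bound holds with the additional loss*

$$\sum_{t=1}^T\mathbb E\min\Big\{\beta_tR_t^2,\ \frac{\beta_t^2R_t^3}{2\|g_t\|}\Big\}. \tag{6}$$

The proof is in Appendix B.4. For an $\ell$-Lipschitz reward, the optimal values of LNR and of unrestricted selection therefore differ by at most $\eta+5\lambda\ell\bar\sigma$.

When $u_t\ne0$, the gradient $\nabla U_t(m+\|u_t\|w_t)$ is a nonnegative multiple of $w_t$. This is the fixed-point condition for the corrected direction of Anonymous (2027, Equation 17), with $U_t$ in place of the proxy and $\|u_t\|$ in place of $\sigma_tc_K$. For the uncorrected gradient, (6) retains the cubic order of the local analysis, with an operator norm in place of its Frobenius norm.

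### 4.4 Matched mean shift is not universal

A mean-shift sampler of strength at most $c_K$ emits $\xi_t=\rho_t+\epsilon_t$. The shift has norm at most $c_K$ and is chosen before the fresh noise $\epsilon_t\sim\gamma$.

**Proposition 4.5** (A persistent gap). *Fix $K\ge2$. Let $d=1$, $\mu_t(x)=x$, $\sigma_t=T^{-1/2}$, $x_T=0$, and $r(x)=\min\{1,(x-c_K\sqrt T+1)_+\}$. As $T\to\infty$, LNR with $w_t=1$ exceeds every such mean-shift sampler in expected reward by at least*

$$\int_0^1\big[\Phi(u/\sqrt{\nu_K})-\Phi(u)\big]\,du-o(1),$$

*where $\Phi$ is the standard normal distribution function. The integral is positive.*

*Proof.* For mean shift, $x_0-c_K\sqrt T\le T^{-1/2}\sum_t\epsilon_t\sim\mathcal N(0,1)$, and $r$ is nondecreasing. For LNR, $x_0-c_K\sqrt T$ converges in law to $\mathcal N(0,\nu_K)$. If this centered output has law $\mathcal N(0,s^2)$, the expected reward is $\int_0^1\Phi(u/s)\,du$. Finally, $\nu_K<1$ by the Gaussian Poincaré inequality, which is strict for functions that are not affine. □

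## 5 APPLYING LNR TO BROADER SEARCH METHODS

### 5.1 Noise aggregation

Let $G\in\mathbb R^{d\times K}$ have the candidates as columns. Let $\mathcal A\subset\mathbb R^K$ consist of $n\ge2$ unit vectors, with $\langle a,a'\rangle\le1-\delta$ for $a\ne a'$ and some $\delta\in(0,1]$. An *$\mathcal A$-rule* emits $Ga$ for some $a\in\mathcal A$ chosen after seeing $G$. It is *linear* if $a$ maximizes $\langle w,Ga\rangle$ for a direction $w$ chosen before $G$.

Signed and unsigned top-$M$ aggregation, normalized by $M^{-1/2}$, are linear rules with $\delta=1/M$ and $n\le(2K)^M$. An unrestricted rule may score all $n$ combinations separately.

**Theorem 5.1** (Universality of linear aggregation). *Every $\mathcal A$-rule trajectory $y$ can be coupled with a linear $\mathcal A$-rule trajectory $x$ so that, with probability at least $1-\eta$,*

$$\max_t\Gamma_t\|x_t-y_t\|\le\frac C\delta\sqrt{\log(nT/\eta)}\,\log(T/\eta)\,\bar\sigma ,$$

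*where $C$ is absolute.*

The proof is in Appendix B.5. It needs a separate argument because the combinations are correlated. We do not claim that this bound is sharp.

### 5.2 Tree search

A *search with budget $N$* starts at a root $y_T$. It repeatedly chooses an existing node and draws a fresh child from the base transition, at most $N$ times. It then returns one complete path. This covers beam search, Monte Carlo tree search, best-of-many sampling, and particle resampling, when they use base proposals and a shared root.

**Corollary 5.2** (One trajectory reproduces a search). *Let $B=2N/\eta$ and $K=\lceil B\log(2T/\eta)\rceil$. The returned path is within total variation distance $\eta$ of a $K$-selection trajectory. Hence Theorem 4.2 applies to it with failure probability $2\eta$, and part (a) gives error $O(\bar\sigma\sqrt{\log(NT/\eta)})$.*

*Proof.* Given a history $h$ of the returned path, let $Q_h$ be the law of its next noise. Let $S_h$ be the set where $dQ_h/d\gamma>B$, enlarged by a $\gamma$-null set carrying any singular part. Then $\gamma(S_h)\le1/B$. Each fresh draw falls in the set attached to its parent's history with probability at most $1/B$. The returned path uses only such draws, so $\sum_t\mathbb E\,Q_h(S_h)\le N/B$.

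Now draw $K$ candidates, accept each with probability $B^{-1}\mathbf 1_{S_h^c}\,dQ_h/d\gamma$, and emit the first accepted one, or the last candidate if none is accepted. With $q=Q_h(S_h^c)$, some candidate is accepted with probability at least $1-e^{-Kq/B}\ge q(1-e^{-K/B})$. The emitted law therefore dominates $(1-e^{-K/B})Q_h|_{S_h^c}$. Coupling step by step gives total variation at most $N/B+Te^{-K/B}\le\eta$. □

The larger pool adds no ranking cost, since $\mathcal L_{K,w}$ can be sampled directly.

### 5.3 Online vector balancing

**Corollary 5.3** (Halfspace rules suffice). *Take any online rule for signing $T$ independent standard Gaussian vectors in $\mathbb R^d$. There is a rule of the form $\operatorname{sign}\langle w_t,\epsilon_t\rangle$, with $w_t$ chosen before $\epsilon_t$, and a coupling of the two runs with the following property. With probability at least $1-\eta$, all their partial sums differ by at most $10+5\sqrt{2\log(4T/\eta)}$.*

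The proof is at the end of Appendix B.2.

## 6 CONCLUSION

Linear ranking reproduces every candidate-selection rule, with the same pool size and an optimal dimension-free trajectory error. Mean shift at matched strength does not. Universality extends to aggregated noises and, with a larger pool, to tree search. Up to these errors, any advantage of scoring candidates separately lies in finding a good direction. Determining when the direction (5) can be learned cheaply remains open.

# Appendix

## A STANDARD FACTS AND SCOPE

Write $\phi$ for the standard normal density and $\bar\Phi=1-\Phi$. We use $\bar\Phi(t)\le\frac12e^{-t^2/2}$ for $t\ge0$, and the Mills bounds $t<\phi(t)/\bar\Phi(t)\le t_++1$ for all real $t$.

**Property $(\tau)$** (Maurey, 1991, Theorem 2). If $X$ is a standard Gaussian vector and $F$ is Borel with values in $(-\infty,\infty]$, then

$$\mathbb E\exp\Big(\inf_v\big\{F(v)+\tfrac14\|X-v\|^2\big\}\Big)\le\big(\mathbb Ee^{-F(X)}\big)^{-1}.$$

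**Duality** (Villani, 2009, Theorems 4.1 and 5.10). For a nonnegative lower semicontinuous cost $c$, the minimal transport cost between $Q$ and $Q'$ is attained. It equals the supremum of $\int f\,dQ-\int g\,dQ'$ over bounded continuous $f,g$ with $f(\xi)-g(\xi')\le c(\xi,\xi')$.

**Restriction** (Villani, 2009, Theorem 4.6). An optimal coupling of finite cost, conditioned on an event of positive probability, is optimal for its own marginals.

**Transport–entropy** (Talagrand, 1996). $W_2^2(Q,\mathcal N(0,sI))\le2s\,\mathrm{KL}(Q\|\mathcal N(0,sI))$.

**Measurability.** The admissible couplings below, and the maximizers in (5), form Borel families with nonempty compact sections. They therefore have Borel selections (Kechris, 1995, Theorem 18.18).

**Scope.** A deterministic last step or decoder can be included in the reward. Theorem 5.1 concerns fixed normalization. It does not cover division by the empirical standard deviation.

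## B PROOFS

### B.1 Proof of Proposition 4.1: the transport inequality

#### B.1.1 Setting and notation

Write points of $\mathbb R^d$ as $(z,v)$, with $z$ the coordinate along $w$ and $v\in w^\perp$. Let $X$ be standard Gaussian on $w^\perp$. The proof compares each level set of a dual function with the hyperplane at the same Gaussian quantile.

#### B.1.2 Preparatory lemmas

**Lemma B.1** (A set seen from a hyperplane). *Let $m\le b$, and let $A\subset\mathbb R^d$ be closed with $\gamma(A)\ge\bar\Phi(m)$. Then*

$$\mathbb E\inf_{(z,v)\in A}\exp\Big(\lambda(z-m)+\tfrac14\|v-X\|^2\Big)\le1 .$$

*Proof.* The Mills bounds give $\lambda\ge\phi(m)/\bar\Phi(m)>m$. We claim that

$$\bar\Phi(m+y)\le\bar\Phi(m)+\frac{\phi(m)}\lambda\big(e^{-\lambda y}-1\big),\qquad y\in(-\infty,\infty]. \tag{7}$$

The right side minus the left side vanishes at zero and has derivative

$$\phi(m)e^{-\lambda y}\big(e^{y(\lambda-m-y/2)}-1\big).$$

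So the difference decreases on $(-\infty,0)$, increases on $(0,2(\lambda-m))$, and then decreases to $\bar\Phi(m)-\phi(m)/\lambda\ge0$. This proves (7).

Let $a(v)=\inf\{z:(z,v)\in A\}$, with $\inf\emptyset=\infty$. This function is Borel, since $\{a<t\}$ is the projection of a $\sigma$-compact set. If it takes the value $-\infty$, the infimum in the lemma is zero. Otherwise,

$$\mathbb E\bar\Phi(a(X))\ge\gamma(A)\ge\bar\Phi(m),$$

and (7) gives $\mathbb Ee^{-\lambda(a(X)-m)}\ge1$. Apply property $(\tau)$ to $F=\lambda(a-m)$. □

**Lemma B.2** (Quantile gain of a larger pool). *If $m'\le b$ and $\Phi(m)^K=\Phi(m')^{K'}$, then $m\le m'$ and $e^{-\lambda(m'-m)}\le K/K'$.*

*Proof.* Since $K'\ge K$, we have $m\le m'$. The function $\omega(t)=-\log(-\log\Phi(t))$ satisfies

$$\omega(m')-\omega(m)=\log(K'/K),\qquad \omega'=\frac{\phi}{\Phi\cdot(-\log\Phi)} .$$

For $t\le0$, we have $\omega'(t)\le(|t|+1)/(t^2/2+\log2)\le2$. For $0\le t\le b$, the inequality $-\log\Phi\ge\bar\Phi$ gives $\omega'\le\phi/\Phi+\phi/\bar\Phi\le t+2$. Thus $\omega'\le\lambda$ on $(-\infty,b]$. □

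#### B.1.3 The dual bound

Use the lower semicontinuous cost

$$c\big((z,v),(z',v')\big)=\mathbf 1\{|z'|<b\}\exp\Big(\lambda(z-z')+\tfrac14\|v-v'\|^2\Big),$$

and let $f,g$ be an admissible dual pair. Define

$$\theta(m)=\inf\{y:\gamma(f\le y)\ge\Phi(m)\}.$$

This function is nondecreasing and maps a standard normal variable to the law of $f(\epsilon)$. Hence (1) gives

$$\int f\,dQ\le\mathbb E\theta(M_K). \tag{8}$$

For $m'\in\mathbb R$, define $m$ by $\Phi(m)^K=\Phi(m')^{K'}$. We claim that

$$\mathbb Eg(m',X)\ge\theta(m)-K/K'. \tag{9}$$

If $|m'|\ge b$, the cost vanishes, so $g(m',X)\ge\sup f\ge\theta(m)$. If $|m'|<b$, the closed set $A=\{f\ge\theta(m)\}$ has measure at least $\bar\Phi(m)$. Admissibility gives

$$g(m',X)\ge\theta(m)-e^{-\lambda(m'-m)}\inf_{(z,v)\in A}\exp\Big(\lambda(z-m)+\tfrac14\|v-X\|^2\Big).$$

Lemmas B.1 and B.2 now prove (9).

If $m'$ has the law of $M_{K'}$, then $m$ has the law of $M_K$. Integrating (9) and using (8),

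$$\int f\,dQ-\int g\,d\mathcal L_{K',w}\le K/K'.$$

By duality, some coupling has cost at most $K/K'$, which implies (2). Finally, (1) and a union bound give $\Pr(\mathcal G^c)\le(K+K')e^{-b^2/2}\le\eta/(2T)$. □

### B.2 Proof of Theorem 4.2: tracking

**Step 1: one-step geometry.** Set $Z=\langle w,\Delta\rangle+\|\Pi\Delta\|^2/(4\lambda)$, so that (2) reads $\mathbb E[e^{\lambda Z};\mathcal G]\le K/K'$.

Let $\rho\ge0$ and $q=\max(\rho,4\lambda)+\langle w,\Delta\rangle$. On $\mathcal G$ we have $|\langle w,\Delta\rangle|\le2\lambda$. Hence $q\ge2\lambda$ and $|\rho+\langle w,\Delta\rangle|\le q$. Therefore, on $\mathcal G$,

$$\|\rho w+\Delta\|\le q+\frac{\|\Pi\Delta\|^2}{2q}\le\max(\rho,4\lambda)+Z. \tag{10}$$

In Algorithm 1, $\|y_{t-1}-x_{t-1}\|=\sigma_t\|\rho w_t+\Delta\|$, where $\rho=\|\mu_t(y_t)-\mu_t(x_t)\|/\sigma_t$.

**Step 2: a common recursion.** For each part, we define normalized errors $E_t$ with $E_T=0$. We show that, whenever $E_t\le5\lambda$,

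$$E_{t-1}\le\max(E_t,4\lambda)+Y_t\ \text{ on }\mathcal G,\qquad\mathbb E[e^{\lambda Y_t};\mathcal G\mid\text{past}]\le1. \tag{11}$$

For (a), let $E_t=\Gamma_t\|y_t-x_t\|/\bar\sigma$ and $\tau=\Gamma_{t-1}\sigma_t/\bar\sigma\le1$. Then $\tau\rho\le E_t$. Multiplying (10) by $\tau$ gives the first part of (11) with $Y_t=\tau Z$. Jensen's inequality gives the second. This case does not use $E_t\le5\lambda$.

For (b), let $E_t=\|y_t-x_t\|/\sigma_{t+1}$ for $t<T$, and let $\kappa=\lambda^{-1}\log(K'/K)$. If $E_t\le5\lambda$, then (3) gives $\rho\le E_t+\kappa$. Thus (11) holds with $Y_t=Z+\kappa$.

**Step 3: the exit probability.** On $\mathcal G$, the first part of (11) implies

$$\psi(E_{t-1})\le1+\psi(E_t)e^{\lambda Y_t}. \tag{12}$$

Freeze $\psi(E_t)$ when $E_t$ first exceeds $5\lambda$. Set it permanently to zero if $\mathcal G$ fails at that step or earlier. The resulting process starts at one, and its expectation grows by at most one per step.

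Since $\psi(5\lambda)=e^{\lambda^2}$, an exit without such a failure has probability at most

$$(T+1)e^{-\lambda^2}\le2T\Big(\frac{\eta}{4K'T}\Big)^2\le\frac\eta2 .$$

Failures have total probability at most $\eta/2$. □

*Proof of Corollary 5.3.* With $\theta$ as in Appendix B.1.3 and $\zeta\sim\mathcal N(0,1)$,

$$\Pr\big(\max\{f(\epsilon),f(-\epsilon)\}>y\big)\le\min\{1,2\gamma(f>y)\}=\Pr\big(\theta(|\zeta|)>y\big).$$

So (8) holds with $|\zeta|$ in place of $M_K$. The halfspace rule emits $(|\zeta|,X)$ with independent coordinates. Apply (9) with $K=K'=1$ and $m=m'=|\zeta|$. Since $\Pr(\mathcal G^c)\le2e^{-b^2/2}$ still holds, Proposition 4.1 follows for signs. Steps 1–3 with $L_t=\sigma_t=1$ finish the proof. □

### B.3 Proof of Proposition 4.3: the lower bound

**Case 1: $K>T^{1/20}$.** Here $K\to\infty$ and $\log(KT)\le21\log K$. At the first step, select the candidate $\xi$ of largest norm. As $d\to\infty$, the variable $\sqrt2(\|\xi\|-\sqrt d)$ converges in law to $M_K$.

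For every direction, the linear winner has $\|\xi'\|^2$ distributed as the independent sum $M_K^2+\chi^2_{d-1}$. Hence $\sqrt2(\|\xi'\|-\sqrt d)$ converges to $\mathcal N(0,1)$.

Choose $d=d(K)$ large enough. Since $M_K/\sqrt{2\log K}\to1$ in probability, every coupling has, with probability $1-o(1)$,

$$\|\xi-\xi'\|\ge\|\xi\|-\|\xi'\|\ge\tfrac12\sqrt{\log K}>\tfrac1{25}\sqrt{\log(KT)} .$$

**Case 2: $K\le T^{1/20}$.** Here $T\to\infty$, and it suffices to exclude error $\frac1{20}\sqrt{\log T}$. Take $d=1$. Define $a$ by $\Phi(-a)=T^{-0.9}$, so that $a\sim\sqrt{1.8\log T}$. Select the smallest candidate if it is at most $-a$, and otherwise the largest.

The exceptional choice has probability between $T^{-0.9}$ and $T^{-0.85}$, so it occurs at some step with probability $1-o(1)$. The range of the pool has second moment at most $4K$. By Cauchy–Schwarz, each increment has mean at least $c_K-2T^{-0.4}$. Its variance is at most $K$. Thus $y_0\ge c_KT-3T^{0.6}$ with probability $1-o(1)$.

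If LNR uses $w_t=-1$ at $J$ steps, then $x_0-c_K(T-2J)$ is the endpoint of a martingale with variance at most $T$. Also $2c_K\ge1$. Outside an event of probability $o(1)$, successful tracking therefore requires both $J\le4T^{0.6}$ and an increment at most $-a'$, where $a'=a-0.1\sqrt{\log T}$.

For large $T$, $\Phi(-a')\le T^{-3/4}$. The probability of such an increment at some step with $w_t=1$ is at most $T\Phi(-a')^2\le T^{-1/2}$. Among the first $4T^{0.6}$ steps with $w_t=-1$, it is at most $4T^{0.6}K\Phi(-a')\le4T^{-0.1}$.

All these estimates concern the two marginal laws, so they hold under every coupling. □

### B.4 Proof of Theorem 4.4: the direction

**Step 1: a comparison function.** Let $W_0=r^+$. For $t\ge1$, let $W_t(x)$ be the maximum in (5) at $m=\mu_t(x)$. For all $x,y$ and $t\ge1$,

$$W_{t-1}(x)\ge\max\big\{0,\ V_{t-1}(y)-p(\|y-x\|/s_t)\big\}. \tag{13}$$

For $t=1$, this follows from $s_1=\bar\sigma$ and $p(5\lambda)=1$. For $t>1$, test $u=0$ and $u=\mu_{t-1}(y)-\mu_{t-1}(x)$, and use (4) together with $s_{t-1}=L_{t-1}s_t$.

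**Step 2: one transition.** Fix $m=\mu_t(x_t)$, a unit vector $w$, and $u=\|u\|w$. Let $Q$ be the law of the candidate that maximizes $V_{t-1}(m+u+\sigma_t\epsilon^{(k)})$. Couple it with $\mathcal L_{K,w}$ by Proposition 4.1, and set

$$y=m+u+\sigma_t\xi,\qquad x_{t-1}=m+\sigma_t\xi'.$$

Then $\mathbb EV_{t-1}(y)=U_t(m+u)$. Put $\alpha=(e^{\lambda^2}-1)^{-1}\le\eta/(2T)$. Applying (10) and (12) as in part (a), with $\tau=\sigma_t/s_t\le1$, gives

$$\mathbb E\big[p(\|y-x_{t-1}\|/s_t);\mathcal G\big]\le\alpha\psi(\|u\|/s_t)=p(\|u\|/s_t)+\alpha .$$

Use the second bound in (13) on $\mathcal G$ and the first on $\mathcal G^c$. Since $V_{t-1}\le1$,

$$\mathbb EW_{t-1}(x_{t-1})\ge U_t(m+u)-p(\|u\|/s_t)-\eta/T. \tag{14}$$

For $u=u_t$, the right side is $W_t(x_t)-\eta/T$. Summing over $t$ and using $W_T\ge V_T$ proves the first claim.

**Step 3: the gradient direction.** Apply (14) to $u'=\rho w$, where $\rho=\|u_t\|\le R_t$ and $w$ is a unit vector with $g_t=\|g_t\|w$. The penalty is unchanged, so the additional loss is $U_t(m+u_t)-U_t(m+u')$. It is zero if $\rho=0$.

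Otherwise, put $q=\|u_t-u'\|$. Then $\langle g_t,u_t-u'\rangle=-\|g_t\|q^2/(2\rho)\le0$. Taylor's theorem at $m$ therefore bounds the loss by $\beta_t\rho^2$.

The function $u\mapsto U_t(m+u)-\langle g_t,u\rangle$ is $\beta_t\rho$-Lipschitz on the ball of radius $\rho$. So the loss is also at most

$$\beta_t\rho q-\frac{\|g_t\|q^2}{2\rho}\le\frac{\beta_t^2\rho^3}{2\|g_t\|}.$$

Summing gives (6). □

### B.5 Proof of Theorem 5.1: aggregation

#### B.5.1 Setting and notation

Set

$$\varepsilon=\Big(\frac\eta{6nT}\Big)^2,\qquad\Lambda=\frac{1+\sqrt{2\log(1/\varepsilon)}}\delta .$$

For a random choice $a\in\mathcal A$, define its *smoothed choice* $\tilde a$ using independent randomness. It equals $a$ with probability $1/(1+n\varepsilon)$, and is otherwise uniform on $\mathcal A$. Smoothing every step changes the path law by at most $Tn\varepsilon$ in total variation. We track the smoothed rule.

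#### B.5.2 Preparatory lemmas

**Lemma B.3** (Information costs score). *Let $\zeta\sim\mathcal N(0,I_K)$ be independent of a random element $X$. Put $S_j=m_j+\langle\zeta,j\rangle$ for $j\in\mathcal A$, with arbitrary fixed offsets $m_j$. Every random choice $a$ satisfies*

$$I(\tilde a;X)\le2\Lambda\,\mathbb E\big[\max_jS_j-S_{\tilde a}\big].$$

*Proof.* Define the margin $g_j=S_j-\max_{i\ne j}S_i$, and let $P_j(y)=\Pr(g_j>-y)$. Shifting $\zeta$ by $uj$, with $u\ge0$, raises $g_j$ by at least $\delta u$. By the Neyman–Pearson lemma, such a shift raises $\Phi^{-1}$ of the probability of any event by at most $u$. Thus $\Phi^{-1}\circ P_j$ is $\delta^{-1}$-Lipschitz.

Next, $\phi/(\Phi+\varepsilon)\le1+\sqrt{2\log(1/\varepsilon)}$. Above $-\sqrt{2\log(1/\varepsilon)}$ this is the Mills bound, and below that point $\phi\le\varepsilon$. Hence $\log(P_j+\varepsilon)$ is $\Lambda$-Lipschitz.

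Condition on $X$ and define

$$q_j=\Pr(a=j\mid X)+\varepsilon,\qquad p_j=P_j(0)+\varepsilon,$$

$$\ell_j=\mathbb E\big[\,|g_j|\,|\mathbf 1\{a=j\}-\mathbf 1\{g_j>0\}|\ \big|\ X\big].$$

Ties have probability zero. If $a$ maximizes the score, all these integrands vanish. Otherwise only two are nonzero, and each is at most $\max_jS_j-S_a$. Therefore

$$\sum_j\ell_j\le2\,\mathbb E\big[\max_jS_j-S_a\mid X\big].$$

For $u>0$, independence of $\zeta$ and $X$ gives

$$\Pr(a=j,\ g_j\le-u\mid X)\ge q_j-P_j(u)-\varepsilon\ge q_j-p_je^{\Lambda u},$$

$$\Pr(a\ne j,\ g_j>u\mid X)\ge P_j(-u)+\varepsilon-q_j\ge p_je^{-\Lambda u}-q_j .$$

The integral of either left side over $u>0$ is at most $\ell_j$. Integrating the first or second inequality over $(0,|y|)$, according to the sign of $y$, yields

$$\ell_j\ge yq_j-p_j(e^{\Lambda y}-1)/\Lambda\qquad(y\in\mathbb R).$$

Choose $e^{\Lambda y}=q_j/p_j$ and sum over $j$. Since $\sum_jq_j=\sum_jp_j=1+n\varepsilon$,

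$$\sum_jq_j\log(q_j/p_j)\le2\Lambda\,\mathbb E\big[\max_jS_j-S_a\mid X\big].$$

Divide by $1+n\varepsilon$ and take expectations. The left side becomes the mean divergence of $\mathrm{Law}(\tilde a\mid X)$ from a fixed law, which is at least $I(\tilde a;X)$. The right side becomes at most $2\Lambda\,\mathbb E[\max_jS_j-S_{\tilde a}]$. □

Now fix one step, its past, and a unit vector $w$. The variables $z=G^\top w$ and $X=\Pi G$ are independent. Put

$$h(z)=\max_{j\in\mathcal A}\langle z,j\rangle,\qquad v=X\tilde a,\qquad D=h(z)-\langle z,\tilde a\rangle,\qquad s=\mathbb ED .$$

Let $\gamma_*$ be the standard Gaussian law on $\mathbb R^K\times w^\perp$.

**Lemma B.4** (Stability of the selection channel). $W_2^2(\mathrm{Law}(z,v),\gamma_*)\le121\Lambda s$.

*Proof.* Using an independent Brownian bridge, write $z=B_1$ for a Brownian motion $B$ in $\mathbb R^K$ that is independent of $X$. For $u<1$, condition on $B_{[0,u]}$ and apply Lemma B.3 to the scores $\langle z,j\rangle/\sqrt{1-u}$. This gives

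$$I\big((B_{[0,u]},\tilde a);X\big)=I(\tilde a;X\mid B_{[0,u]})\le\frac{2\Lambda s}{\sqrt{1-u}} .$$

If $X$ were independent of $(B_{[0,u]},\tilde a)$, then $X\tilde a$ would be standard Gaussian on $w^\perp$ and independent of $B_{[0,u]}$. By data processing,

$$\mathrm{KL}\big(\mathrm{Law}(B_{[0,u]},v)\,\big\|\,\mathrm{Law}(B_{[0,u]})\otimes\mathcal N(0,\Pi)\big)\le\frac{2\Lambda s}{\sqrt{1-u}} . \tag{15}$$

Let $u_i=1-4^{-i}$. Let $\pi_i$ be the law of $(B_{u_i}+2^{-i}\zeta',v)$, where $\zeta'$ is a fresh standard Gaussian vector. Then $\pi_i\to\mathrm{Law}(z,v)$ in $W_2$. The transport–entropy inequality and (15) at $u=0$ give $W_2^2(\pi_0,\gamma_*)\le4\Lambda s$.

The law $\pi_i$ is obtained from $\pi_{i+1}$ by replacing $B_{u_{i+1}}-B_{u_i}$ with an independent copy. Apply the transport–entropy inequality to this increment, conditionally on $(B_{[0,u_i]},v)$. The chain rule and (15) at $u_{i+1}$ give

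$$W_2^2(\pi_i,\pi_{i+1})\le2(u_{i+1}-u_i)\cdot2^{i+2}\Lambda s=6\cdot2^{-i}\Lambda s .$$

The triangle inequality finishes the proof, since $2+\sqrt6/(1-2^{-1/2})<11$. □

#### B.5.3 The trajectory bound

**Step 1: the coupling.** Couple $(z,v)$ optimally in $W_2$ with $(z',v')\sim\gamma_*$, and let $D'$ be their distance. Then $\xi'=h(z')w+v'$ has the law of the linear choice. Put $\Delta=G\tilde a-\xi'$. Since $h$ is $1$-Lipschitz and $z'$ has the law of $z$,

$$\|\Delta\|\le D+D',\qquad\mathbb E\langle w,\Delta\rangle=-s .$$

**Step 2: truncation.** A union bound gives $\Pr(D>y)\le ne^{-y^2/8}$. The same bound holds for $D'$, as follows.

We have $\mathrm{Law}(z,v)\le\sum_j\mathrm{Law}(z,Xj)=n\gamma_*$. Suppose that $q=\Pr(D'>y)>0$ and condition on this event. The conditioned coupling is optimal, and both its marginals have density at most $n/q$ with respect to $\gamma_*$. The triangle and transport–entropy inequalities give $y\le2\sqrt{2\log(n/q)}$, which is the claimed bound.

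Let $b_*=\sqrt{8\log(1/\varepsilon)}\le2\Lambda$ and $\mathcal G=\{\|\Delta\|\le2b_*\}$. Then $\Pr(\mathcal G^c)\le2n\varepsilon$. On $\mathcal G$,

$$\|\Delta\|^2\le2\min(D,2b_*)^2+2D'^2\le4b_*D+2D'^2 .$$

Also $\mathbb E\langle w,\Delta\rangle^2\le4n$. Lemma B.4 and Cauchy–Schwarz therefore give

$$\mathbb E[\|\Delta\|^2;\mathcal G]\le250\Lambda s,\qquad\mathbb E[\langle w,\Delta\rangle;\mathcal G]\le-s+3n\sqrt\varepsilon\le-s+\frac1T . \tag{16}$$

**Step 3: the recursion.** Run Algorithm 1 with the linear $\mathcal A$-choice and this coupling. Define $E_t$ and $\tau\le1$ as in part (a) of Appendix B.2. Then $E_{t-1}=\|\rho w+\tau\Delta\|$ for some $\rho\in[0,E_t]$ determined by the past. Let $H=400\Lambda$, so that $\|\Delta\|\le H$ on $\mathcal G$.

If $\rho<H$, then $e^{E_{t-1}/H}\le e^2$ on $\mathcal G$. If $\rho\ge H$, the increment $Y=E_{t-1}-\rho$ satisfies

$$|Y|\le\tau\|\Delta\|,\qquad Y\le\tau\langle w,\Delta\rangle+\frac{\tau^2\|\Delta\|^2}{2H}.$$

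Using (16) and $e^u\le1+u+u^2$ for $|u|\le1$,

$$\mathbb E[e^{Y/H};\mathcal G]\le1+\frac\tau H\Big(-s+\frac1T+\frac{375\Lambda s}H\Big)\le1+\frac1T .$$

In both cases,

$$\mathbb E\big[e^{E_{t-1}/H};\mathcal G\mid\text{past}\big]\le(1+1/T)\,e^{E_t/H}+e^2 .$$

**Step 4: conclusion.** By iteration, the expectation of $e^{E_t/H}$ restricted to no failure of $\mathcal G$ so far is at most $e(1+e^2T)\le23T$. Apply Markov's inequality and a union bound over $t$. This gives

$$\max_tE_t\le H\log(46T^2/\eta)$$

except with probability $\eta/2+2Tn\varepsilon$. Undoing the smoothing adds at most $Tn\varepsilon$, and $3Tn\varepsilon\le\eta/2$. Substituting $H=400\Lambda$ proves the theorem. □
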